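# Asymptotically Exact Bounds on the Sign Rank and Capacity of CP Tensor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khavari and Rabusseau bounded the VC-dimension and the generalization gap of tensor network models by counting sign patterns. We determine how far these bounds can be improved for the CP format, including the leading constants, as the order $p$ grows and uniformly in the mode size $d\ge2$. Our main result is that the counting bound remains tight up to the rank at which the whole tensor is shattered. Every $d\times\dots\times d$ sign tensor is the sign of a tensor of CP rank $(1+o(1))\,d^p/((d-1)p\log_2p)$, and almost every sign tensor needs this rank. If a fraction $\varepsilon$ of the signs may be wrong, the required rank is multiplied by Shannon's rate $1-H(\varepsilon)$. The same method shows that rank-$r$ classifiers have VC-dimension $(1+o(1))\min\{d^p,(d-1)pr\log_2p\}$ for every $r$. When this is much smaller than both $d^p$ and the sample size $n$, their worst-case generalization gap is $(1+o(1))\sqrt{(d-1)pr\ln p/(2n)}$.

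## 1 Introduction

A tensor of order $p$ with modes of size $d$ has $d^p$ entries, whereas a CP decomposition of rank $r$ has only $dpr$ parameters. Khavari and Rabusseau [18] studied the statistical effect of this compression for arbitrary tensor networks. For CP, they placed the VC-dimension between $rd$ (when $r\le d^{p-1}$) and $2dpr\log(12p)$. They conjectured that the lower bound can be raised by a factor $p$, and proposed removing the logarithm from the upper bound.

Their upper bound also applies to completion, where the inputs are the entries of the tensor, and it has no restriction on the rank. It therefore leaves open the possibility that all $d^p$ entries are shattered by a model with only about $d^p/\log p$ parameters. Such a model fills a vanishing fraction of the dimensions of the tensor space, yet it would have to meet every orthant. We show that this happens, and at asymptotically the first rank that counting allows.

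Lower bounds in this regime face two obstacles. The inputs cannot be designed, because every entry has to be used. Nor can the rank-one terms be separated by reserving $\log_d r$ modes as an address, because this would consume almost all the modes. Our construction has two steps. We first cut almost all of the index set into copies of one tile, in such a way that different copies do not interact and almost all parameters remain usable on each copy. Inside a tile, each rank-one term then describes a family of lattice paths, and almost every parameter records one choice among $p^{1-o(1)}$ directions.

**Related work.** Warren's theorem [24] was applied to matrix completion in [23], to the sign rank of tensors by Malykhin [21], and to general tensor networks in [18]. Counting arguments for the sign rank of matrices go back to Alon, Frankl and Rödl [2]. Our counting bounds follow these works. Lee and Wang [19] use the sign rank of tensors as a complexity measure for completion.

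The best earlier upper bounds on the maximum sign rank that we know have order $d^{p-1}/p$, the order of the maximum rank itself [1, 4]. For $d=2$, Hajnal, Liu and Turán [15] obtain $(4+o(1))2^p/p$ terms, each positive up to a global sign, from nearest neighbor representations. See Anthony [3] for recent counting bounds in that model. Logarithmic factors in the VC-dimension are known to be necessary for unions of simple sets [9, 12], where the shattered points can be chosen freely.

Several of our tools are borrowed:

- Hamming codes and regular partitions were used to compute dimensions of secant varieties in [7] and by Draisma [10].
- The passage from decision lists to maxima of linear forms, and then to sums of exponentials, appears in Hansen and Podolskii [16].
- Grouping the table of a function into short blocks is due to Lupanov [20].
- Combining a weak second moment bound with concentration is due to Frieze [13].
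- Our correction step adapts ideas from set membership data structures [6, 8].

**Summary of contributions.** We find the *maximum sign rank* of tensors of large order with its leading constant, together with the whole *trade-off between rank and sign errors* (Theorem 3). We find the *VC-dimension and pseudo-dimension* of CP classification and regression at every rank, and of CP completion at all ranks from $2^{p/\log^2p}$ upwards (Theorem 4). We also find the *optimal constant in the uniform generalization bound* (Theorem 5). All three follow from one shattering statement (Theorem 7). Table 1 compares them with earlier bounds.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and identify $\mathbb Z_d$ with $\{0,\dots,d-1\}$. The logarithm $\log$ is binary, $H$ is the binary entropy, and $\operatorname{sign}(0)=+1$. Standard basis vectors are denoted by $\mathbf e_i$ and indicators by $\mathbf 1[\cdot]$. Throughout, $p$ is sufficiently large. Neither this requirement nor any implied constant depends on $d$ or $r$. We put
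$$\eta=\frac{\log\log p}{\log p}.$$

### 2.1 CP Tensors and Hypothesis Classes

Tensors in $(\mathbb R^d)^{\otimes p}$, with $d\ge2$, are indexed by $\mathbb Z_d^p$. Let $\mathcal T_r$ be the set of sums of $r$ tensors of the form $\mathbf u_1\otimes\dots\otimes\mathbf u_p$. As in [18], we consider
$$\mathcal H_r^{\rm regression}=\{\mathcal X\mapsto\langle\mathcal W,\mathcal X\rangle\},\quad \mathcal H_r^{\rm classif}=\{\mathcal X\mapsto\operatorname{sign}\langle\mathcal W,\mathcal X\rangle\},\quad \mathcal H_r^{\rm completion}=\{\mathbf i\mapsto\mathcal W_{\mathbf i}\},$$
where $\mathcal W$ ranges over $\mathcal T_r$. We identify an entry with the corresponding basis tensor, so that entries are special inputs. Rescaling the factors removes about one parameter from each of them, so the relevant count is
$$N=(d-1)pr.$$

### 2.2 Complexity Measures

The VC-dimension $d_{\rm VC}$ of a class of classifiers is the largest number of inputs on which it realizes all labelings. The pseudo-dimension $\operatorname{Pdim}$ of a real-valued class is the VC-dimension of the maps $(x,t)\mapsto\operatorname{sign}(h(x)-t)$. Let $R$ and $\hat R_S$ be the true and empirical risks for the zero-one loss. The worst-case generalization gap is
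$$\operatorname{Gap}_n(\mathcal H)=\sup_D\ \mathbb E_{S\sim D^n}\sup_{h\in\mathcal H}\big(R(h)-\hat R_S(h)\big).$$

**Definition 1.** For $f:\mathbb Z_d^p\to\{\pm1\}$ and $0\le\varepsilon<1/2$, let $\operatorname{srank}_\varepsilon(f)$ be the least $r$ such that $\operatorname{sign}\mathcal W$ differs from $f$ on at most $\varepsilon d^p$ entries for some $\mathcal W\in\mathcal T_r$. The *sign rank* of $f$ is $\operatorname{srank}_0(f)$.

Let $\Pi(n)$ be the maximum, over $n$ inputs and thresholds, of the number of vectors $(\operatorname{sign}(\langle\mathcal W,\mathcal X_i\rangle-t_i))_{i\le n}$ with $\mathcal W\in\mathcal T_r$. The next lemma is the counting bound of [18] with the scaling redundancy removed.

**Lemma 2.** *Let $N'=N+r$. For $n\ge N'$, we have $\Pi(n)\le(4e(p+1)n/N')^{N'}$.*

## 3 Sign Rank, VC-Dimension and Generalization Gap of CP Models

This section states the three main results and then specializes them.

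### 3.1 Matching Bounds

**Theorem 3.** *Fix $0\le\varepsilon<1/2$. For every $d\ge2$,*
$$\max_f\ \operatorname{srank}_\varepsilon(f)=\big(1+O_\varepsilon(\eta)\big)\,\frac{(1-H(\varepsilon))\,d^p}{(d-1)\,p\log p}.$$
*The same estimate holds for $\operatorname{srank}_\varepsilon(f)$ for all but an $o(1)$ fraction of the sign tensors $f$.*

By a dimension count, almost every real tensor has rank at least $d^p/((d-1)p+1)$. Keeping only the signs thus saves a factor $\log p$. The case $\varepsilon>0$ says that the sign patterns of CP tensors form covering codes of asymptotically optimal rate, at every relative radius.

**Theorem 4.** *For every $d\ge2$ and $r\ge1$, both $d_{\rm VC}(\mathcal H_r^{\rm classif})$ and $\operatorname{Pdim}(\mathcal H_r^{\rm regression})$ equal*
$$\big(1+O(\eta)\big)\min\{d^p,\ (d-1)pr\log p\}.$$
*The same holds for $\operatorname{Pdim}(\mathcal H_r^{\rm completion})$ when $r\ge2^{p/\log^2p}$.*

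Below saturation, the bound $2dpr\log(12p)$ of [18] can therefore be improved by the factor $2d/(d-1)$ and asymptotically by no more. In the stated ranges, the theorem also proves the CP conjecture of [18], with an additional factor $\log p$.

**Theorem 5.** *Let $p\to\infty$, and let $d,r,n$ vary in any way such that $N\log p=o(\min\{n,d^p\})$. Then*
$$\operatorname{Gap}_n(\mathcal H_r^{\rm classif})=(1+o(1))\sqrt{\frac{(d-1)pr\ln p}{2n}}.$$
*If $r\ge2^{p/\log^2p}$, the lower bound is attained by distributions supported on entries.*

The leading term of the generalization bound in [18, Theorem 4] is $\sqrt{8dpr\ln(8en/(dr))/n}$. For $n=Np^{o(1)}$ in the range of Theorem 5, it exceeds the truth by the factor $(4+o(1))\sqrt{d/(d-1)}$. The bound in [18] holds with high probability rather than in expectation. This does not affect the comparison, since the supremum over $h$ fluctuates by $O(n^{-1/2})$ [22].

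The counting halves of the three theorems are proved in Appendix A.1, and the constructive halves in Appendix A.3.

### 3.2 Special Cases

**Mixtures of product distributions.** In our construction for Theorem 3, each rank-one term is entrywise positive up to a global sign. Hence every labeling of $\mathbb Z_d^p$ is the Bayes rule between two mixtures of product distributions with $(1+o(1))d^p/((d-1)p\log p)$ components in total. This number is asymptotically optimal.

**Boolean functions.** For $d=2$, the construction expresses any Boolean function as a comparison between two maxima of affine forms. These are the max-plus threshold functions of [16]. The number of forms needed in the worst case is therefore $(1+o(1))2^p/(p\log p)$.

**Rank-one completion.** The completion statement in Theorem 4 needs some condition on $r$. Take $r=1$ and fix which factor entries are positive, negative or zero. Every threshold test then becomes constant or linear in the logarithms of their absolute values. This leaves at most $3^{dp}\,O(n/(dp))^{dp}$ patterns on $n\ge dp$ entries, so the pseudo-dimension is $O(dp)$.

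## 4 Lower Bounds

| | Earlier lower bound | Earlier upper bound | This paper, up to $1+o(1)$ |
|---|---|---|---|
| Maximum sign rank | $\Omega\big(\frac{d^{p-1}}{p\log p}\big)$ | $O\big(\frac{d^{p-1}}{p}\big)$ | $\frac{d^p}{(d-1)p\log p}$ |
| VC-dimension | $rd$, for $r\le d^{p-1}$ | $2dpr\log(12p)$ | $\min\{d^p,(d-1)pr\log p\}$ |
| Generalization gap | $\Omega\big(\sqrt{rd/n}\big)$ | $O\big(\sqrt{dpr\log p/n}\big)$ | $\sqrt{(d-1)pr\ln p/(2n)}$ |

*Table 1. Bounds for CP models. The earlier upper bound on the sign rank follows from [1, 4]. The other earlier bounds follow from [18] and standard VC theory. The last row refers to the range of Theorem 5.*

Our lower bounds on capacity use a form of shattering in which each short block of inputs has a set of acceptable patterns.

**Definition 6.** A class $\mathcal H$ *$Q$-shatters* the blocks $(x_{b,1},\dots,x_{b,L})$, $b\in[B]$, if the following holds. For all sets $A_1,\dots,A_B\subseteq\{\pm1\}^L$ with $|A_b|\ge2^L/Q$, some $h\in\mathcal H$ satisfies $(h(x_{b,l}))_{l\le L}\in A_b$ for every $b$.

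From now on, $\lambda=\lceil\log^2p\rceil$ and $Q$ is the largest power of two not exceeding $p/\lambda^{41}$. Thus $\log Q=(1-O(\eta))\log p$.

**Theorem 7.** *There is an absolute constant $C$ such that the following hold for all $d\ge2$, $r\ge1$ and $1\le L\le\lambda$.*

1. *The class $\mathcal H_r^{\rm classif}$ $Q$-shatters at least $(1-C/\lambda)\min\{N,d^p/L\}$ blocks of length $L$.*
2. *If $r\ge2^{p/\lambda}$, these blocks can be made of distinct entries.*
3. *If $N\ge(1+C/\lambda)d^p/L$, there are blocks of distinct entries that remain $Q$-shattered when the signs of all other entries are prescribed arbitrarily.*

In other words, each parameter can satisfy one constraint that a random pattern meets with probability $p^{-1+o(1)}$.

The proof is in Appendix A.2. In the main construction, a block is indexed by a time and a vertex of a discrete torus of dimension $s=p^{1-o(1)}$. Each rank-one term follows a path in the torus and writes a pseudorandom pattern on every block it visits. Its parameters are the times at which the path moves in each direction. We route the paths so that they visit every block exactly once and almost all written patterns are acceptable. A few further terms correct the remaining blocks. Many tori share the same pseudorandom patterns, so that storing these patterns takes a negligible fraction of the parameters.

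## 5 Conclusion

For CP models of large order, counting sign patterns gives the correct sign rank, rank–error trade-off and VC-dimension once the scaling redundancy is removed. It also determines the generalization gap. In particular, no general bound for tensor networks can omit the logarithm, even for completion with every entry present.

Our results are asymptotic in $p$, and we have not tried to optimize the very large threshold on $p$. They do not determine the constants for matrices or for tensors of a fixed order. Two other cases remain open here: completion at small ranks, starting with a fixed $r\ge2$, and the analogue of Theorem 3 for tensor rings.

## A Proofs

### A.1 Counting Bounds

#### A.1.1 Proof of Lemma 2

Warren's theorem [24] states that $n\ge k$ real polynomials of degree at most $v$ in $k$ variables have at most $(4evn/k)^k$ sign patterns without zeros.

Fix the inputs and thresholds, and choose one $\mathcal W$ for each pattern. After a small decrease of all thresholds, every chosen $\mathcal W$ realizes its pattern with strict inequalities. We may then perturb its factors so that their first coordinates are nonzero. Each term is now a scalar times a product of vectors with first coordinate $1$. In this parametrization, $\langle\mathcal W,\mathcal X_i\rangle-t_i$ has degree at most $p+1$ in $N+r$ variables. ∎

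Below we use repeatedly that $N'\le(1+1/p)N$.

#### A.1.2 Lower Bound on the Rank in Theorem 3

Let $n=d^p$, $\rho=1-H(\varepsilon)$ and $r=\lfloor(1-3\eta)\rho n/((d-1)p\log p)\rfloor$. Then $1\le n/N'=O_\varepsilon(\log p)$, so Lemma 2 gives
$$\log\Pi(n)\le N'\big(\log p+\log\log p+O_\varepsilon(1)\big)\le(1-\eta)\rho n.$$
A Hamming ball of radius $\varepsilon n$ has at most $2^{H(\varepsilon)n}$ elements. Hence the fraction of $f$ with $\operatorname{srank}_\varepsilon(f)\le r$ is at most $2^{-\eta\rho n}=o(1)$. ∎

#### A.1.3 Upper Bound in Theorem 4

All three dimensions are at most $\operatorname{Pdim}(\mathcal H_r^{\rm regression})$. This is at most $d^p$, the dimension of the space of linear functionals. If $n=\xi N'$ points are pseudo-shattered and $\xi\ge1$, then Lemma 2 gives $\xi\le\log(4e(p+1))+\log\xi$. Therefore $\xi\le\log p+O(\log\log p)$. ∎

#### A.1.4 Upper Bound in Theorem 5

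We use a standard local inequality, which follows from [14, Theorem 3.1] and the covering bound of [17]. Suppose that a class of sets has VC-dimension at most $v$, and that its members have probability at most $\delta$. Then the expected maximum deviation between empirical and true probabilities is
$$O\Big(\sqrt{v\delta\ln(e/\delta)/n}+v\ln(e/\delta)/n\Big).\tag{1}$$

Fix $0<\delta<1$ and a distribution $D$, and let $m=\lceil4N\ln p/\delta\rceil$. By Lemma 2, $M=\Pi(m)+1$ satisfies $\ln M\le(1+o(1))N\ln p$.

Suppose that $M$ hypotheses disagree pairwise with probability more than $\delta$. Since $\binom M2e^{-\delta m}<1$, some $m$ inputs separate all of them, which contradicts the definition of $\Pi(m)$. So there is a net of fewer than $M$ hypotheses such that every $h$ disagrees with some $h'$ in the net with probability at most $\delta$.

By Hoeffding's lemma, the expected maximum of $R-\hat R_S$ over the net is at most $\sqrt{\ln M/(2n)}$. The difference between the losses of $h$ and $h'$ is
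$$\mathbf 1[h\text{ errs and }h'\text{ does not}]-\mathbf 1[h'\text{ errs and }h\text{ does not}].$$
These events have probability at most $\delta$. By A.1.3 and Sauer's lemma, they belong to a class of VC-dimension $O(N\ln p)=o(n)$. Applying (1) gives
$$\operatorname{Gap}_n\le\Big(1+O\big(\sqrt{\delta\ln(e/\delta)}\big)+o(1)\Big)\sqrt{\frac{N\ln p}{2n}}.$$
Now let $\delta\to0$. ∎

### A.2 Proof of Theorem 7

Put $Q'=\min\{Q,2^L\}$. By shrinking the acceptable sets, we assume that each has density exactly $1/Q'$. Sections A.2.1–A.2.6 prove parts 2 and 3, and Section A.2.7 completes part 1.

#### A.2.1 Additive Functions and Regular Partitions

A real function on $S\subseteq\mathbb Z_d^k$ is *additive* if it has the form $\mathbf i\mapsto c+\sum_jg_j(i_j)$. Such a function extends additively to all of $\mathbb Z_d^k$, and the exponential of the extension is a rank-one tensor.

The *cost* of $f:S\to\{\pm1\}$ is the least $r$ for which there are additive functions $g_1,\dots,g_r$ and signs $\sigma_1,\dots,\sigma_r$ with the following property: at each $\mathbf i\in S$, every $j$ maximizing $g_j(\mathbf i)$ has $\sigma_j=f(\mathbf i)$. For large $\Lambda$, the tensor $\sum_j\sigma_je^{\Lambda g_j}$ then has rank at most $r$ and sign $f$ on $S$.

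A partition of $S$ into cells is *regular* if there are additive functions $g_P$, one for each cell $P$, with $g_P>g_{P'}$ on $P$ whenever $P'\ne P$. To *overwrite* $f$ by $(h,\sigma)$ is to set it to the sign $\sigma$ on $\{h>0\}$, where $h$ is additive and nowhere zero.

**Lemma 8.**

1. *Refining each cell of a regular partition by a regular partition gives a regular partition.*
2. *The cost of $f$ is at most the sum of its costs on the cells of a regular partition.*
3. *The partition into level sets of an additive function is regular, and so is the partition into singletons.*
4. *An overwrite increases the cost by at most one.*

*Proof.* For 1 and 2, add $\Lambda g_P$ to every function used on the cell $P$, with $\Lambda$ large. For 3, use $2ch-c^2$ for the level set $\{h=c\}$. For a singleton, use minus the Hamming distance to it. For 4, append the function $\Lambda h$ with sign $\sigma$. ∎

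#### A.2.2 Building Tilings

Let $E$ be a finite set and $V$ a linear space of real functions on $E$ that contains the constants. A *copy* of $(E,V)$ is a set $S\subseteq\mathbb Z_d^k$ with a bijection to $E$ under which every function in $V$ becomes additive.

We say that $(E,V)$ *tiles with $k$ modes* if $\mathbb Z_d^k$ has a regular partition in which all but a fraction $k(dp)^{-3}$ of the points lie in cells that are copies of $(E,V)$. A single point tiles with $0$ modes. The number of modes can always be increased, by adding a mode and splitting each cell according to its value.

Let $j_0$ be the least integer with $d^{j_0}\ge(dp)^6$, so that $j_0=O(\log p)$. For $0\le a<p$, let $\alpha_0(a)=1$ and let $\alpha_1(a),\dots,\alpha_\nu(a)$ be the binary digits of $a$, where $\nu=\lceil\log p\rceil$.

**Lemma 9.** *If $(E,V)$ tiles, then so does the result of each of the following operations.*

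* **(a)** *For $1\le M\le dp$, replace $E$ by $E\times\{0,\dots,M-1\}$ and adjoin the new coordinate to $V$. This uses $j_0$ more modes.*
* **(b)** *Given an integer-valued $h\in V$ with $|h|\le(dp)^2$, adjoin all real functions of $h\bmod d$. This uses $j_0$ more modes.*
* **(c)** *Let $q\le p$, and let $a:E\to\{0,\dots,q-1\}$ and $z:E\to\{0,\dots,d-1\}$ satisfy $z\,\alpha_j(a)\in V$ for $0\le j\le\nu$. Adjoin $\mathbf 1[a=a_0,\,z=z_0]$ for all $a_0$ and all $z_0\ne0$. This uses $q+(\nu+1)j_0$ more modes.*

*Proof.* We multiply every cell by the new modes and subdivide the cells that come from copies $S$. Regularity follows from Lemma 8.1. In (a) and (b), read the new modes as the base-$d$ digits of an integer $w\in[0,d^{j_0})$. Note that $w$ is additive.

(a) Split according to $\lfloor w/M\rfloor$. This partition is regular, using the functions $2cw-c^2$ with $c=jM+(M-1)/2$. Every complete interval gives a copy, whose new coordinate is $w-jM$. The lost fraction is at most $M/d^{j_0}\le(dp)^{-3}$.

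(b) Split into the level sets $w-h=c$. When $(dp)^2\le c<d^{j_0}-(dp)^2$, the level set projects bijectively onto $S$. On it, the last digit of $w$ equals $(h+c)\bmod d$, so every function of $h\bmod d$ is additive. The lost fraction is at most $2(dp)^{-4}\le(dp)^{-3}$.

(c) First add $q$ modes $v=(v_0,\dots,v_{q-1})$ without subdividing. This gives a tiling by $E\times\mathbb Z_d^q$ in which every function of a single $v_i$ is additive. Apply (b) to each of
$$h_j=\sum_i\alpha_j(i)v_i-z\,\alpha_j(a),\qquad0\le j\le\nu,$$
and split every copy according to the residues $h_j\bmod d$.

Define the *center* of a point to be $c=v-z\mathbf e_a\in\mathbb Z_d^q$. Then $h_j\equiv\sum_i\alpha_j(i)c_i\pmod d$. We claim that two distinct centers occurring in the same part differ in at least three coordinates. Suppose that their difference $\delta$ is supported on $\{i,i'\}$. The equation for $j=0$ gives $\delta_i+\delta_{i'}=0$. A binary digit on which $i$ and $i'$ differ shows that one of $\delta_i,\delta_{i'}$ vanishes. Hence $\delta=0$.

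Since $v$ is within Hamming distance one of its own center, this center is the unique nearest one in the part. The distance from $v$ to a fixed center is additive, so the partition by centers is regular. The cell with center $c$ is
$$\{(u,\ c+z(u)\mathbf e_{a(u)}):u\in E\},$$
which is in bijection with $E$. On this cell, $\mathbf 1[a=a_0,z=z_0]=\mathbf 1[v_{a_0}=c_{a_0}+z_0]$ for $z_0\ne0$. ∎

We call an application of (b) a *gate*, and we call the functions in $V$ *available*. We use gates in three ways.

* **(G1)** A Boolean operation on two available $0/1$ functions $b,b'$ takes one gate. Indeed, $b\oplus b'=\mathbf 1[b+b'\equiv1\bmod d]$, and $1,b,b',b\oplus b'$ span all functions of $(b,b')$.
* **(G2)** If an available $h$ takes $M$ values in $\{0,\dots,p\}$, then $O(M\log p)$ gates make all functions of $h$ available. Extract its base-$d$ digits by iterating $h\mapsto(h-(h\bmod d))/d$. Each of these gates gives all functions of one digit. Then form each $\mathbf 1[h=c]$ as a conjunction of digit tests.
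* **(G3)** If $t\in[d-1]$ and $b\in\{0,1\}$ are available, then three gates make $tb$ and all the functions $\mathbf 1[t=t_0]\,b$ available. Indeed, $t$ and $t+b$ lie in $[d]$ and are thus determined by their residues, and $2tb=(t+b)^2-t^2-b$. The third gate is applied to $tb$.

#### A.2.3 The Tile

Set
$$s=\Big\lfloor\frac{p}{\lambda^{30}+3\lambda^{29}}\Big\rfloor,\qquad T=\lambda^4s,\qquad\beta=\lambda^4+\lambda^3,\qquad K=\beta^s,\qquad q=\lambda^{26}.$$
Then $qT=(1-O(1/\lambda))p$, $Q\le s\lambda^{-10}$ and $q\le s$, and $\beta$ is even. Let
$$U=[T]\times\mathbb Z_\beta^s\times[L],\qquad E=[d-1]\times\{0,\dots,q-1\}\times U.$$
We write points of $E$ as $(t,a,m,x,l)$. Fixing $(t,a)$ gives an *arm*, and fixing $(t,a,m,x)$ gives a *block*. We need three auxiliary objects.

**A coloring.** Let $\chi(x)$ be the bitwise XOR of the binary expansions of those $i\in[s]$ for which $x_i$ is odd. It takes at most $2s$ values. As $\beta$ is even, the colors $\chi(x+\mathbf e_1),\dots,\chi(x+\mathbf e_s)$ are distinct for every $x$.

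**A code.** There are $J=\lambda^{23}$ functions $\psi_j$ from colors to $\{\pm1\}$ such that
$$\Big|\frac1J\sum_j\psi_j(\xi)\psi_j(\xi')\Big|\le\lambda^{-11}\qquad\text{for all }\xi\ne\xi'.\tag{2}$$
Indeed, by Hoeffding's inequality, random functions fail with probability at most $(2s)^2\cdot2e^{-\lambda/2}<1$.

**An expander.** Let $U_0=[T]\times\mathbb Z_\beta\times[L]$, so that $|U_0|\le2s\lambda^9\le p$. There are sets $\Gamma(u)\subseteq[s\lambda^3]$ of size at most $\lambda$, for $u\in U_0$, whose unions $\Gamma(F)=\bigcup_{u\in F}\Gamma(u)$ satisfy
$$|\Gamma(F)|>\tfrac34\lambda|F|\qquad\text{whenever }1\le|F|\le2s\lambda.\tag{3}$$
To see this, form each $\Gamma(u)$ from $\lambda$ independent uniform draws. If $|F|=j\le2s\lambda$, each of the $\lambda j$ draws for $F$ repeats an earlier one with conditional probability at most $2/\lambda$. So $F$ violates (3) with probability at most $2^{\lambda j}(2/\lambda)^{\lambda j/4}\le2^{-\lambda j}$. Finally, $\sum_{j\ge1}p^j2^{-\lambda j}<1$.

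We now define two spaces of functions on $U$. The *private* space $V_{\rm pr}$ is spanned by the $s\beta+s\lambda^3$ indicators
$$\mathbf 1[x_i=c],\qquad\mathbf 1[v\in\Gamma(m,x_1,l)].$$
It contains the constants. The *shared* space $V_{\rm sh}$ is spanned by the $O(s\lambda^{28})$ indicators
$$\mathbf 1[m=m_0],\qquad\alpha_j(m)\,\mathbf 1[x_i=c],\qquad\mathbf 1[m=m_0,\ l=l_0,\ \psi_j(\chi(x))=\sigma].$$
Let $V$ consist of all functions on $E$ of the form
$$h(t,a,u)=h_t(u)+h_{t,a}(u),\qquad h_t\in V_{\rm sh},\quad h_{t,a}\in V_{\rm pr}.\tag{4}$$

**Lemma 10.** *The pair $(E,V)$ tiles with $p$ modes.*

*Proof.* Create the $s+4$ coordinates of $E$ by Lemma 9(a). By (G2), $O(s\lambda^4\log p)$ gates make available all functions of each of $a,m,l,x_1,\dots,x_s$.

By (G1), $O(s\log p)$ further gates give the bits of $\chi(x)$ and then the indicators of all colors. Another $O(s\lambda^9)$ gates give the indicators of all values of $(m,x_1,l)$. All private generators are now available. The shared generators take $O(s\lambda^{28})$ more gates. By (G3), so do their products with all the functions $\mathbf 1[t=t_0]$.

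For each private generator $\phi$, use $O(\log p)$ gates to make the functions $t\phi\,\alpha_j(a)$ available. Then apply Lemma 9(c) with $z=t\phi$. This adjoins $\mathbf 1[t=t_0,a=a_0]\,\phi$ for all $t_0$ and $a_0$.

All functions (4) are now available. The number of modes used is at most
$$q(s\beta+s\lambda^3)+O(s\lambda^{28}\log p)\le s(\lambda^{30}+3\lambda^{29})\le p.\qquad∎$$

#### A.2.4 Routing the Paths

Fix $t$, and let $A_{a,m,x}$ be the acceptable set of the block $(t,a,m,x)$.

A *table* is a map $\theta:\mathbb Z_\beta^s\to\{\pm1\}^L$ of the form $\theta(x)_l=\sigma_l\,\psi_{j_l}(\chi(x))$. A random table has independent uniform $\sigma_l\in\{\pm1\}$ and $j_l\in[J]$. Its value at each $x$ is uniform. By (2), for sets $A,A'$ of density $1/Q'$,
$$\Pr[\theta(x)\in A,\ \theta(x')\in A']\le\begin{cases}(1+\lambda^{-11})^L/Q'^2&\text{if }\chi(x)\ne\chi(x'),\\ 1/Q'&\text{otherwise.}\end{cases}\tag{5}$$

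Let $\mathcal M$ be the set of permutations $\pi$ of $\mathbb Z_\beta^s$ with $\pi(x)-x\in\{\mathbf e_1,\dots,\mathbf e_s\}$ for all $x$. A *routing* is a sequence $\omega=(\pi_1,\dots,\pi_T)\in\mathcal M^T$. The path that starts at $y$ is at $\omega_m(y)=\pi_m\cdots\pi_1(y)$ at time $m$. Exactly one path visits each pair $(m,x)$. A path is *valid* if it uses each direction fewer than $\beta$ times.

**Lemma 11.** *There are tables $\theta_{y,m}$, for $y\in\mathbb Z_\beta^s$ and $m\in[T]$, with the following property. For every $a$, there is a routing $\omega$ with at most $\lambda^{-5}K$ invalid paths such that*
$$\theta_{y,m}(\omega_m(y))\in A_{a,m,\omega_m(y)}\tag{6}$$
*for all but $3\lambda^{-5}KT$ pairs $(y,m)$.*

*Proof.* **Random permutations.** The set $\mathcal M$ consists of the perfect matchings of an $s$-regular bipartite graph with $K$ vertices on each side. Every such graph has at least $s^KK!/K^K\ge(s/e)^K$ perfect matchings [11]. A bipartite graph with $k$ vertices on each side and degrees at most $s$ has at most $(s!)^{k/s}$ perfect matchings [5]. Since $s!\le es(s/e)^s$, a uniform $\pi\in\mathcal M$ contains any $j$ given edges with probability at most $(es)^{K/s}(e/s)^j$.

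Suppose that at most $K$ edges are marked, and let $X$ count the marked edges of $\pi$. Expanding $(1+Q')^X$ as a sum over sets of marked edges gives
$$\mathbb E\,Q'^X\le(es)^{K/s}(1+eQ'/s)^K.\tag{7}$$

**Valid paths.** Translations and coordinate permutations act transitively on the edges of the graph. In a uniform routing, the directions of a fixed path are therefore independent and uniform. Each direction is used $\lambda^4$ times on average. By Chernoff's bound, the path is invalid with probability at most $se^{-\lambda^2/3}\le\lambda^{-5}/2$. Let $\Omega$ be the set of routings with at most $\lambda^{-5}K$ invalid paths. Markov's inequality gives $|\Omega|\ge|\mathcal M|^T/2$.

**Second moment.** Put $M=KT$, choose the $M$ tables independently at random, and fix $a$. Let $Z$ count the $\omega\in\Omega$ that satisfy (6) for all $(y,m)$. Then $\mathbb EZ=|\Omega|\,Q'^{-M}$.

Let $c(\omega,\omega')$ count the pairs $(y,m)$ with $\chi(\omega_m(y))=\chi(\omega'_m(y))$. By (5),
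$$\mathbb EZ^2\le Q'^{-2M}(1+\lambda^{-11})^{LM}\sum_{\omega\in\Omega}\ \sum_{\omega'\in\mathcal M^T}Q'^{\,c(\omega,\omega')}.$$
Fix $\omega$ and the first $m-1$ permutations of $\omega'$. For each $y$, at most one edge leaving $\omega'_{m-1}(y)$ leads to the color $\chi(\omega_m(y))$. We may therefore apply (7) at each time in turn. The inner sum is at most $|\mathcal M|^T(es)^{M/s}(1+eQ'/s)^M$. Consequently,
$$\Pr[Z>0]\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac12\exp\Big(-M\Big(\lambda^{-10}+\frac{\ln(es)}s+\frac{eQ'}s\Big)\Big)\ge e^{-8\lambda^{-10}M}.$$

**Concentration.** Let $Y$ be the minimum, over $\omega\in\Omega$, of the number of violations of (6). Changing one table changes $Y$ by at most one. By McDiarmid's inequality [22], each of the events $Y\le\mathbb EY-u$ and $Y\ge\mathbb EY+u$ has probability at most $e^{-2u^2/M}$.

Since $Y=0$ exactly when $Z>0$, the lower tail gives $\mathbb EY\le2\lambda^{-5}M$. The upper tail then gives
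$$\Pr[Y>3\lambda^{-5}M]\le e^{-2\lambda^{-10}M}<1/q.$$
A union bound over the $q$ values of $a$ completes the proof. ∎

#### A.2.5 Writing and Correcting the Patterns

**Lemma 12.** *There is an integer $r_0=(1+O(1/\lambda))K$ with the following property. For all acceptable sets, some $f:E\to\{\pm1\}$ is acceptable on every block and is obtained from the constant $-1$ by fewer than $r_0$ overwrites with functions in $V$.*

*Proof.* Apply Lemma 11 for each $t$. The tables depend on $t$ but not on $a$, and each arm has its own routing.

**Writing.** We use one overwrite for each starting point $y$. Put
$$z_i=(x_i-y_i)\bmod\beta\ \in\{0,\dots,\beta-1\}.$$
Consider an arm in which the path from $y$ is valid. Let $\tau_{i,j}$ be the time of its $j$-th step in direction $i$, or $T+1$ if there is no such step. On this arm, define
$$h_y=\Big[2m\sum_iz_i-m^2+\tfrac12\theta_{y,m}(x)_l\Big]+\Big[\sum_i\sum_{j=1}^{z_i}(1-2\tau_{i,j})\Big].$$
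The first bracket lies in $V_{\rm sh}$ and does not depend on $a$. The second lies in $V_{\rm pr}$. In an arm where the path is invalid, replace the second bracket by a constant so negative that $h_y<0$ on the whole arm. Then $h_y\in V$.

For a valid path, we can rewrite
$$h_y=\sum_i\sum_{j=1}^{z_i}(2m+1-2\tau_{i,j})-m^2+\tfrac12\theta_{y,m}(x)_l.$$
Each summand is an odd integer, and it is positive exactly when $\tau_{i,j}\le m$. For fixed $m$, the double sum is therefore maximized exactly when each $z_i$ equals the number of steps made in direction $i$ up to time $m$. By validity, these numbers are less than $\beta$, so the unique maximizer is $x=\omega_m(y)$. The maximum is
$$\sum_{\tau=1}^m(2m+1-2\tau)=m^2,$$
and every other $x$ gives at most $m^2-1$. Thus $h_y$ is nowhere zero, and
$$h_y>0\iff x=\omega_m(y)\ \text{ and }\ \theta_{y,m}(x)_l=+1.$$

Overwrite by $(h_y,+1)$ for all $K$ values of $y$. Each block is visited by exactly one path, and it receives the pattern in (6) if that path is valid. By Lemma 11, each arm has at most $4\lambda^{-5}KT$ unacceptable blocks.

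Define the target $f$ by replacing the pattern on each of these blocks with an acceptable one. In each arm, the current function differs from $f$ at no more than $4\lambda^{-5}KTL\le4Ks$ points, which we call *errors*.

**Correcting.** Split an arm into $K/\beta$ groups by fixing $(x_2,\dots,x_s)=(c_2,\dots,c_s)$. Each group is identified with $U_0$. For a subset $F$ of a group with $1\le|F|\le s\lambda$, consider
$$\tfrac12-\sum_{i\ge2}\mathbf 1[x_i\ne c_i]-\sum_{v\notin\Gamma(F)}\mathbf 1[v\in\Gamma(m,x_1,l)]\ \in V_{\rm pr}.$$
This function is nowhere zero. It is positive exactly on the subset $\bar F=\{u:\Gamma(u)\subseteq\Gamma(F)\}$ of the group, which contains $F$. Moreover, $|\bar F|<\frac43|F|$. Otherwise, a subset of $\bar F$ of size $\lceil\frac43|F|\rceil$ would violate (3), because $|\Gamma(F)|\le\lambda|F|$.

Suppose that a group has $k>0$ errors. Choose a set $F$ of $\min\{s\lambda,\lceil k/2\rceil\}$ errors with the same target sign, and overwrite $\bar F$ with that sign. This removes $|F|$ errors and creates fewer than $|F|/3$. The number of errors therefore falls by at least $\frac13\min\{2s\lambda,k\}$. Repeating this step clears the group in $O(k/(s\lambda)+\log p)$ overwrites. Summed over the groups, the number of overwrites in an arm is
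$$O\Big(\frac{Ks}{s\lambda}+\frac{K\log p}\beta\Big)=O(K/\lambda).$$

Finally, insert void overwrites, with $h=-1$, so that the correction lists of all arms have the same length $O(K/\lambda)$ and the same alternating sequence of signs. By (4), the $j$-th overwrites of all arms together form a single overwrite with a function in $V$. ∎

#### A.2.6 Large Ranks

Take the regular partition of $\mathbb Z_d^p$ given by Lemma 10, and let $I$ be the number of its cells that are copies of $(E,V)$. The copies cover all but at most $d^p/(dp)^2$ entries. Each contains
$$B_0=(d-1)qTK=(1-O(1/\lambda))(d-1)p\,r_0$$
blocks. By Lemmas 8.4 and 12, the constraints on one copy can be met at cost at most $r_0$.

Suppose that $r\ge2^{p/\lambda}$. Then $r\ge\lambda r_0$, since $K\le2^{s\lambda}\le2^{p/\lambda^{29}}$. Apply Lemma 8.2 to the union of $\min\{I,\lfloor r/r_0\rfloor\}$ copies. Their blocks are $Q$-shattered at rank $r$, and there are at least $(1-O(1/\lambda))\min\{d^p/L,N\}$ of them. This proves part 2, and part 1 for these ranks.

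For part 3, use all the copies and split the other cells into singletons. The total cost is at most
$$Ir_0+\frac{d^p}{(dp)^2}\le\big(1+O(1/\lambda)\big)\frac{d^p}{(d-1)pL}.$$
This is at most $r$ if $C$ is large enough.

#### A.2.7 Small Ranks

It remains to prove part 1 for $r<2^{p/\lambda}$. Here we may choose the inputs, and we can afford an address. The symbols $s$, $T$, $\theta$ and $\tau$ are redefined in this subsection.

Let $k=\lceil p/\lambda\rceil$, and choose distinct basis tensors $\mathcal E_1,\dots,\mathcal E_r$ of order $k$. Consider
$$\mathcal W=\sum_{j=1}^r\mathcal E_j\otimes\bigotimes_{i=1}^{p-k}\big(1,v_i^{j,1},\dots,v_i^{j,d-1}\big)\in\mathcal T_r.$$
For fixed $(j,t)$, every squarefree monomial in $v_1^{j,t},\dots,v_{p-k}^{j,t}$ is an entry of $\mathcal W$. Hence every polynomial of degree at most one in each of these variables has the form $\langle\mathcal W,\mathcal X\rangle$. The $r(d-1)$ sets of variables are disjoint. It therefore suffices to $Q$-shatter $(1-O(1/\lambda))p$ blocks of such polynomials in $p-k$ variables.

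Set
$$s=\Big\lfloor\frac{p-k}{\lambda^2+4\lambda}\Big\rfloor,\qquad T=\lambda^2s,\qquad T'=(\lambda^2+3\lambda)s.$$
We use the variables $\tau_i$ for $i\in[T']$, and $\theta_{c,l}$ for $c\in\mathbb Z_s$ and $l\in[L]$. There are at most $p-k$ of them. Block $m\in[T]$ consists of the polynomials
$$P_{m,l}=(-1)^{T-m}\sum_{i=1}^{T'}\theta_{i+m,\,l}\prod_{i'\ne i}(m-\tau_{i'}),\qquad l\in[L].$$

Given acceptable sets $A_m$, choose the vectors $\theta_c\in\{\pm1\}^L$ independently and uniformly. Join $m\in[T]$ to $i\in[T']$ when $\theta_{i+m}\in A_m$. Group the edges at a vertex by the residue $i+m\bmod s$. The degree of $m$ divided by $\lambda^2+3\lambda$ is then a sum of $s$ independent $[0,1]$-valued variables, and so is the degree of $i$ divided by $\lambda^2$. Each of these sums has mean $s/Q'\ge\lambda^4$.

By Chernoff's bound, all the sums are within a factor $1\pm1/\lambda$ of their mean with probability at least $1-4pe^{-\lambda^2/3}>0$. Fix such an outcome. Since
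$$(\lambda^2+3\lambda)(1-1/\lambda)\ge\lambda^2(1+1/\lambda),$$
every degree on the side $[T]$ is positive and is at least as large as every degree on the side $[T']$. By Hall's theorem, there is an injection $m\mapsto i_m$ with $\theta_{i_m+m}\in A_m$.

Set $\tau_{i_m}=m$, and set all other $\tau_i$ to zero. In $P_{m,l}$, only the term $i=i_m$ survives. Its product has no zero factor and exactly $T-m$ negative factors. Thus $\operatorname{sign}P_{m,l}=\theta_{i_m+m,l}$, and all $T=(1-O(1/\lambda))p$ blocks are acceptable. This completes the proof of Theorem 7. ∎

### A.3 Consequences of Theorem 7

#### A.3.1 Upper Bound on the Rank in Theorem 3

Let $\rho=1-H(\varepsilon)$. A Hamming ball of radius $\lfloor\varepsilon L\rfloor$ in $\{\pm1\}^L$ has density at least $2^{-\rho L-O_\varepsilon(\log L)}$. We can therefore choose
$$L=(1-O_\varepsilon(\eta))\frac{\log p}\rho\le\lambda$$
so that this density is at least $1/Q$.

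Apply part 3 of Theorem 7 with $r=\lceil(1+C/\lambda)d^p/((d-1)pL)\rceil$. On each block, accept the ball around the pattern of $f$. Outside the blocks, prescribe $f$ itself. The resulting tensor has at most $\varepsilon d^p$ wrong signs. ∎

#### A.3.2 Lower Bound in Theorem 4

Take $L=\log Q$. Singletons are then allowed as acceptable sets, so all the inputs in the blocks are shattered. Their number is at least
$$(1-C/\lambda)\min\{N\log Q,\ d^p\}.$$
They are also pseudo-shattered, with thresholds zero. Part 2 of Theorem 7 gives the statement for completion. ∎

#### A.3.3 Lower Bound in Theorem 5

Fix an integer $\kappa\ge2$, and let $z_\kappa$ be the number that a standard Gaussian exceeds with probability $2^{-\kappa}$. Put
$$k=\Big\lfloor\frac{\log Q}\kappa\Big\rfloor,\qquad L'=\Big\lfloor\frac{\min\{\lambda,d^p/N\}}k\Big\rfloor,\qquad L=kL'.$$
Since $N\log p=o(d^p)$, we have $L'\to\infty$. Since $d^p/L\ge N$, Theorem 7 provides $B=(1-o(1))N$ blocks that are $Q$-shattered. They consist of entries when $r\ge2^{p/\log^2p}$.

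Let $D$ choose one of the $BL$ inputs uniformly and give it an independent uniform label. Let $w_{b,l}$ be the sum of the labels that the sample assigns to $x_{b,l}$. Every $h$ has risk $1/2$, so
$$R(h)-\hat R_S(h)=\frac1{2n}\sum_{b,l}w_{b,l}\,h(x_{b,l}).$$

Cut each block into $k$ segments of length $L'$. For the weight vector $w$ of a segment, let $\zeta(w)$ be the largest number such that at least a fraction $2^{-\kappa}$ of all $\theta\in\{\pm1\}^{L'}$ satisfy $\langle\theta,w\rangle\ge\zeta(w)$. By symmetry, $\zeta(w)\ge0$.

Accept a pattern on a block if it satisfies this inequality on all $k$ segments. The acceptable set has density at least $2^{-\kappa k}\ge1/Q$. All segments have the same distribution, so $Q$-shattering gives
$$\operatorname{Gap}_n\ge\frac{Bk}{2n}\,\mathbb E\,\zeta(w).\tag{8}$$

The expected number of samples in a segment is $\nu=n/(Bk)\to\infty$. Put $\mu=\nu/L'$. The coordinates of $w$ satisfy
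$$\mathbb Ew_l^2=\mu,\qquad\mathbb Ew_l^4\le\mu+3\mu^2,\qquad\mathbb Ew_l^2w_{l'}^2\le\mu^2\quad(l\ne l').$$
Hence both $\operatorname{Var}\|w\|_2^2$ and $\mathbb E\|w\|_4^4$ are at most $\nu+3\nu^2/L'=o(\nu^2)$. It follows that $\|w\|_2^2/\nu\to1$ and $\|w\|_\infty/\sqrt\nu\to0$ in probability.

The Berry–Esseen theorem, applied to $\langle\theta,w\rangle$ with $\theta$ uniform and $w$ fixed, now gives $\zeta(w)/\sqrt\nu\to z_\kappa$ in probability. Since $\zeta\ge0$, we get $\mathbb E\zeta(w)\ge(z_\kappa-o(1))\sqrt\nu$. Substituting into (8),
$$\operatorname{Gap}_n\ge(1-o(1))\,\frac{z_\kappa}2\sqrt{\frac{Bk}n}=(1-o(1))\,\frac{z_\kappa}{\sqrt{2\kappa\ln2}}\sqrt{\frac{N\ln p}{2n}}.$$
Finally, $z_\kappa^2/(2\kappa\ln2)\to1$ as $\kappa\to\infty$. ∎
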